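# A Short Proof of Quadratic Termination Without Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Nazareth's three-term method, applied in exact arithmetic to a strictly convex quadratic in $n$ variables with arbitrary nonzero steps, generates conjugate directions and reaches the minimum after at most $n$ steps and one correction. The gradient at the corrected point is given by the formula for the next search direction, with the roles of directions and gradient differences exchanged. The classical calculation that proves conjugacy therefore also proves termination, including termination in fewer than $n$ steps. For positive steps, we further show that every nonzero direction is a descent direction.

**Key Words.** Unconstrained minimization, conjugate directions, inexact line searches, three-term recurrence, quadratic termination.

## 1. Introduction

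An accurate line search may cost many function evaluations, so it is useful to know which properties of a minimization method survive without one. Consider

$$\psi(x)=a+b^Tx+\tfrac12x^TAx,$$

with $A$ symmetric and positive definite of order $n$. Write

$$x_{j+1}=x_j+\lambda_jd_j,\qquad g_j=\nabla\psi(x_j),\qquad y_j=g_{j+1}-g_j,\qquad c_j=y_j^Td_j. \tag{1}$$

With exact searches, the conjugate-gradient method of Hestenes and Stiefel (Ref. 1) has three properties:

(a) Its directions are conjugate, i.e., $d_i^TAd_k=0$ for $i\ne k$.

(b) It finds the minimum point $x_{\min}$ within $n$ steps.

(c) It stores only a fixed number of vectors.

Dixon (Ref. 2) obtained quadratic termination without exact searches by accumulating corrections to the iterate and its gradient. Nazareth (Ref. 3) did so with the directions

$$d_1=-g_1,\qquad d_{j+1}=-y_j+\frac{y_j^Ty_{j-1}}{c_{j-1}}\,d_{j-1}+\frac{y_j^Ty_j}{c_j}\,d_j, \tag{2}$$

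where the middle term is omitted for $j=1$, and the corrected points

$$z_{j+1}=x_{j+1}+\sum_{i=1}^{j}\epsilon_id_i,\qquad \epsilon_i=-\lambda_i\,\frac{g_{i+1}^Td_i}{c_i}. \tag{3}$$

The main result of Ref. 3 is that this method, with one final correction, has properties (a)–(c) for all nonzero steps. The termination proof there introduces two auxiliary sequences of points defined by exact searches. It derives and solves an error recurrence, and then invokes the conjugate direction theorem (see Ref. 4, Theorems 5.1 and 5.2). The case in which a direction vanishes early is stated without proof.

Two later treatments are closely related. Fasano (Ref. 5) analyzes the same recurrence with arbitrary scaling and exact steps, using one induction for the directions and another for the orthogonality of the residuals. Ansari-Önnestam and Forsgren (Ref. 6) allow arbitrary steps in a quasi-Newton method, which they analyze through the minimizers over Krylov subspaces.

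In this paper, termination is read off from a formula that mirrors the recurrence. We need no sequence of exact searches, no error recurrence, and no result about conjugate direction methods or Krylov subspaces. Early termination is not a separate case. The conjugacy step is the classical argument of Lanczos (Ref. 7), as used in Refs. 3 and 5, and we do not shorten it. The simplification lies in making the same calculation prove the rest.

Section 2 contains the proof. Section 3 treats the descent test used in the implementation of Ref. 3, and Section 4 gives an example.

## 2. Basic Relations

Let $S_j=\operatorname{span}\{d_1,\dots,d_j\}$, with $S_0=\{0\}$, and let $h_j=\nabla\psi(z_j)$.

**Theorem 2.1.** Let $A$ be symmetric and positive definite. Starting from any $x_1$, apply (1)–(3) with arbitrary real steps $\lambda_j\ne0$ for as long as $d_j\neq0$. Then:

(a) The directions are well defined and mutually conjugate, and the process stops with $d_{m+1}=0$ for some $m\le n$.

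(b) For $1\le j\le m$, the point $z_{j+1}$ minimizes $\psi$ on $x_1+S_j$.

(c) $z_{m+1}=x_{\min}$.

**Proof.** If $g_1=0$, then $m=0$ and $z_1=x_1=x_{\min}$, so assume $g_1\ne0$. Since $y_j=\lambda_jAd_j$, we have $c_j\ne0$ whenever $d_j\ne0$, and conjugacy is equivalent to

$$y_i^Td_k=0,\qquad i\ne k. \tag{4}$$

Also, by (2),

$$y_i+d_{i+1}\in S_i. \tag{5}$$

Suppose that $d_1,\dots,d_j$ are nonzero and conjugate. For $i\le j-2$, (5) gives $y_i\in S_{j-1}$, so $y_j^Ty_i=0$ by (4). Hence (2) may be written

$$d_{j+1}=-y_j+\sum_{i=1}^{j}\frac{y_j^Ty_i}{c_i}\,d_i. \tag{6}$$

For $k\le j$, this gives $y_k^Td_{j+1}=-y_k^Ty_j+y_j^Ty_k=0$, and conjugacy follows by induction. Nonzero conjugate vectors are linearly independent, which proves (a).

Next, $g_i=-d_1+y_1+\dots+y_{i-1}$, so (4) and (3) give

$$g_i^Td_i=-d_1^Td_i,\qquad \lambda_i+\epsilon_i=-\lambda_i\frac{g_i^Td_i}{c_i}=\lambda_i\frac{d_1^Td_i}{c_i}. \tag{7}$$

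The gradient at $z_{j+1}=x_1+\sum_{i\le j}(\lambda_i+\epsilon_i)d_i$ is therefore

$$h_{j+1}=-d_1+\sum_{i=1}^{j}\frac{d_1^Td_i}{c_i}\,y_i. \tag{8}$$

This has the form of (6), with $d$ and $y$ exchanged. As before, $d_k^Th_{j+1}=-d_k^Td_1+d_1^Td_k=0$ for $k\le j$, which proves (b) because $\psi$ is convex. Finally, since $d_{m+1}=0$, (5) and (8) place $h_{m+1}$ in $S_m$. Being also orthogonal to $S_m$, it is zero. □

The other assertions of Ref. 3 about these directions follow quickly.

**Corollary 2.1.** Under the hypotheses of Theorem 2.1, the following hold for $1\le j\le m$.

(a) The gradients $g_1,\dots,g_{j+1}$ span $S_{j+1}$. Thus $d_{j+1}=0$ if and only if $g_{j+1}$ depends linearly on $g_1,\dots,g_j$, and in that case $x_{\min}\in x_1+S_j$.

(b) The coefficient of $d_j$ in (2) equals $1+y_j^Tg_{j+1}/c_j$.

(c) If all searches are exact, then $d_{j+1}=-g_{j+1}+(y_j^Tg_{j+1}/c_j)d_j$, which is the conjugate-gradient direction.

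**Proof.** By (5) and the expression for $g_i$ used above,

$$g_i+d_i\in S_{i-1},\qquad 1\le i\le m+1. \tag{9}$$

This triangular relation, together with Theorem 2.1, gives (a). By (4) and (9), $-y_j^Tg_j=c_j$. Hence $y_j^Ty_j=c_j+y_j^Tg_{j+1}$, which is (b). The same two relations give

$$g_{j+1}+d_{j+1}=\sum_{i=1}^j\frac{y_i^Tg_{j+1}}{c_i}\,d_i.$$

With exact searches every $\epsilon_i$ is zero, so $g_{j+1}=h_{j+1}$ is orthogonal to $S_j$, which contains $y_1,\dots,y_{j-1}$. Only the last term remains, proving (c). □

**Remark 2.1.** Formula (8) is the gradient form of the usual expansion of a subspace minimizer in a conjugate basis; compare Ref. 5, Eq. (17), and Ref. 6, Lemma 3.1. Showing that a residual lies in a subspace to which it is orthogonal is also a standard device. Our contribution is the arrangement of the proof around the pair (6), (8).

## 3. Implementation

Apart from its tolerance-based convergence test, one cycle of the algorithm in Ref. 3 has the following form.

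*Step 1.* Put $j=1$, $d_1=-g_1$, and $C=0$.

*Step 2.* If $j>n$ or $g_j^Td_j\ge0$, go to Step 5.

*Step 3.* Take any step along $d_j$ for which $c_j>0$. On $\psi$, this means $\lambda_j>0$.

*Step 4.* Add $\epsilon_jd_j$ to $C$, form $d_{j+1}$ by (2), increase $j$ by one, and return to Step 2.

*Step 5.* Search along $C$, trying the point $x_j+C$ first.

Only the current point and gradient, two directions, two gradient differences, and $C$ are kept, so the storage is $O(n)$.

To apply Theorem 2.1 to this cycle, we must check that Step 2 never rejects a nonzero direction. This takes one more inner product with (8).

**Corollary 3.1.** Under the hypotheses of Theorem 2.1,

$$\|h_{j+1}\|_2^2=\frac{(g_j^Td_j)(g_{j+1}^Td_{j+1})}{c_j},\qquad 1\le j\le m. \tag{10}$$

If all steps are positive, then $g_j^Td_j<0$ for $1\le j\le m$. Consequently, on $\psi$ the cycle enters Step 5 after exactly $m\le n$ steps, and its first trial point there is $x_{\min}$.

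**Proof.** Put $\theta=d_1^Td_j/c_j$. By (5) and (8),

$$h_{j+1}+\theta d_{j+1}\in S_j. \tag{11}$$

Since $h_{j+1}$ is orthogonal to $S_j$, it follows from (11), (8), and (4) that

$$\|h_{j+1}\|_2^2=-\theta\,h_{j+1}^Td_{j+1}=\theta\,d_1^Td_{j+1}.$$

The first relation in (7), which holds trivially for $i=m+1$ as well, turns this into (10).

Now let the steps be positive, so that each $c_j>0$. If $m\ge1$, then $g_1^Td_1<0$. Suppose that $j<m$ and $g_j^Td_j<0$. Then $\theta\ne0$ and $d_{j+1}\notin S_j$, so $h_{j+1}\ne0$ by (11). Thus (10) forces $g_{j+1}^Td_{j+1}<0$. Step 2 therefore first exits at $j=m+1$, where $x_j+C=z_{m+1}=x_{\min}$. □

**Remark 3.1.** For exact steps, an identity equivalent to (10) and its consequence for signs are given by Fasano (Ref. 5, proof of Theorem 3 and Eq. (22)). In the form (10), the right side involves only quantities computed at the inexact iterates.

## 4. Example

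Take $A=\operatorname{diag}(1,2,3)$, $b=(1,1,1)^T$, $x_1=0$, and $\lambda_j=1$ throughout. Table 1 gives the exact values.

**Table 1.** Quadratic function with unit steps, $n=3$.

| $j$ | $d_j^T$ | $g_j^Td_j$ | $c_j$ | $\epsilon_j$ | $h_{j+1}^T$ |
|---|---|---|---|---|---|
| 1 | $(-1,-1,-1)$ | $-3$ | $6$ | $-1/2$ | $(1,0,-1)/2$ |
| 2 | $(-4,-1,2)/3$ | $-1$ | $10/3$ | $-7/10$ | $(1,-2,1)/10$ |
| 3 | $(-3,3,-1)/5$ | $-1/5$ | $6/5$ | $-5/6$ | $(0,0,0)$ |

Every step overshoots the minimum along its line, and the last iterate is $x_4=-(44,11,8)^T/15$. The correction moves it to $z_4=-(1,\tfrac12,\tfrac13)^T=x_{\min}$. Relation (10) gives the squared norms $1/2$, $3/50$, and $0$, in agreement with the last column.

## 5. Conclusions

Conjugacy and termination both come from the biorthogonality (4) of the directions and the gradient differences. Applied to (6), it makes the next direction orthogonal to all the gradient differences found so far. Applied to (8), it makes the corrected gradient orthogonal to all the directions used so far. When the next direction is zero, the corrected gradient lies in the span of those directions, and so it is zero too.

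These results concern strictly convex quadratics in exact arithmetic. They do not address rounding errors or the conjecture in Ref. 3 on $n$-step quadratic convergence for general functions.

## References

1. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
2. DIXON, L. C. W., *Conjugate Gradient Algorithms: Quadratic Termination without Linear Searches*, Journal of the Institute of Mathematics and its Applications, Vol. 15, pp. 9–18, 1975.
3. NAZARETH, L., *A Conjugate Direction Algorithm Without Line Searches*, Journal of Optimization Theory and Applications, Vol. 23, pp. 373–387, 1977.
4. NOCEDAL, J., and WRIGHT, S. J., *Numerical Optimization*, 2nd Edition, Springer, New York, New York, 2006.
5. FASANO, G., *A Framework of Conjugate Direction Methods for Symmetric Linear Systems in Optimization*, Journal of Optimization Theory and Applications, Vol. 164, pp. 883–914, 2015. Numbering follows arXiv:1408.6043.
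6. ANSARI-ÖNNESTAM, A., and FORSGREN, A., *Finite Newton-Step Generation via Subspace Quasi-Newton Methods for Quadratic Problems*, Preprint, arXiv:2407.03072.
7. LANCZOS, C., *An Iteration Method for the Solution of the Eigenvalue Problem of Linear Differential and Integral Operators*, Journal of Research of the National Bureau of Standards, Vol. 45, pp. 255–282, 1950.
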